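# A Short Proof of Kanazawa's Theorem on Finite Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa showed that taking inverse images under a finite-valued relation preserves finite elasticity. We prove this theorem, in full generality, by a single induction whose step is the pigeonhole principle.

*Keywords and Phrases:* finite elasticity, finite-valued relation, inductive inference, pigeonhole principle.

&nbsp;

Fix a set $\mathbf{S}$ and a class $\mathcal{L}\subseteq\mathrm{pow}(\mathbf{S})$. A *witness* for $\mathcal{L}$ consists of elements $s_0,s_1,\ldots$ of $\mathbf{S}$ and members $L_0,L_1,\ldots$ of $\mathcal{L}$ satisfying

$$s_n\notin L_n\qquad\text{and}\qquad\{s_0,\ldots,s_n\}\subseteq L_{n+1}$$

for every $n\in\mathsf{N}$. The class has *finite elasticity* when it has no witness. This condition is due to Wright (1989).¹ For a uniformly recursive class of languages, it guarantees identifiability in the limit from positive data in the sense of Gold (1967). Wright showed by Ramsey's Theorem that pointwise union preserves the condition, and Moriyama and Sato (1993) treated further operations, such as concatenation and Kleene closure. Kanazawa (1994) isolated the general principle behind many of these results, which is Theorem 1 below. Akama (2011) later extended it to monotone continuous maps.²

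Kanazawa's proof has two stages. The first builds a finitely branching tree and applies König's Lemma, obtaining an element $u_n$ related to $s_n$ for every $n$. These elements need not form a witness, so the second stage defines an auxiliary function on indices and iterates it to extract a subsequence that does. By Kanazawa's account, Moriyama and Sato use essentially the same method, with the proof of König's Lemma written out.

In this note the witness is chosen directly. At each step we first pick a set containing all the elements chosen so far, and only then an element that this set omits. No tree is needed, and nothing is left to extract afterwards. The device of repeatedly shrinking an infinite set of indices by the pigeonhole principle is classical: it goes back to Ramsey (1930) and also underlies König's Lemma. Our contribution is the observation that, with the choices made in this order, the device is the entire proof. We know of no earlier proof of the theorem in this form.

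Given sets $\mathbf{S},\mathbf{U}$ and a relation $R\subseteq\mathbf{S}\times\mathbf{U}$, write $R(s)=\{\,u\mid Rsu\,\}$, and call $R$ *finite-valued* if every $R(s)$ is finite. For $M\subseteq\mathbf{U}$, put $R^{-1}[M]=\{\,s\mid R(s)\cap M\neq\emptyset\,\}$.

**Theorem 1 (Kanazawa 1994)** *If $\mathcal{M}\subseteq\mathrm{pow}(\mathbf{U})$ has finite elasticity and $R\subseteq\mathbf{S}\times\mathbf{U}$ is finite-valued, then $\mathcal{L}=\{\,R^{-1}[M]\mid M\in\mathcal{M}\,\}$ has finite elasticity.*

**Proof.** Suppose $\langle s_n\rangle$ and $\langle R^{-1}[M_n]\rangle$ form a witness for $\mathcal{L}$, with each $M_n\in\mathcal{M}$. Then the finite set $R(s_n)$ misses $M_n$ and meets $M_m$ for all $m>n$. We choose $n_k$ and $u_k$ for $k=0,1,\ldots$, keeping the set

$$I_k=\{\,m\mid u_i\in M_m\text{ for all }i<k\,\}$$

infinite. At the start, $I_0=\mathsf{N}$. Given $I_k$, take any $n_k\in I_k$. The finite set $R(s_{n_k})$ meets $M_m$ for infinitely many $m\in I_k$, so some $u_k\in R(s_{n_k})$ lies in $M_m$ for infinitely many $m\in I_k$. Thus $I_{k+1}$ is infinite.

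Now $u_k\notin M_{n_k}$ because $u_k\in R(s_{n_k})$, and $\{u_0,\ldots,u_k\}\subseteq M_{n_{k+1}}$ because $n_{k+1}\in I_{k+1}$. So $\langle u_k\rangle$ and $\langle M_{n_k}\rangle$ form a witness for $\mathcal{M}$, a contradiction. ∎

The finiteness of $R(s)$ enters only at the choice of $u_k$, and it cannot be dropped. The class of singletons of $\mathsf{N}$ has finite elasticity, since the third set of a witness must contain two distinct elements. Under the relation $Rsu\Leftrightarrow s<u$, its inverse images are the sets $L_n=\{\,s\mid s<n\,\}$, which form a witness with $s_n=n$.

The following examples apply the same induction to related statements.

**Example 2** Akama's (2011) extension replaces elements of $\mathbf{U}$ by finite subsets. Let $R$ be a finite-valued relation between $\mathbf{S}$ and the finite subsets of $\mathbf{U}$, and put

$$R^{-1}[[M]]=\{\,s\mid v\subseteq M\text{ for some }v\in R(s)\,\}.$$

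If $\mathcal{M}$ has finite elasticity, so does $\{\,R^{-1}[[M]]\mid M\in\mathcal{M}\,\}$.

Only the choice of $u_k$ changes. Given a witness $\langle s_n\rangle,\langle R^{-1}[[M_n]]\rangle$ and an index $n_k\in I_k$, the pigeonhole principle gives a $v\in R(s_{n_k})$ with $v\subseteq M_m$ for infinitely many $m\in I_k$. Since $s_{n_k}\notin R^{-1}[[M_{n_k}]]$, we can take $u_k\in v\setminus M_{n_k}$. Then $I_{k+1}$ is infinite, and $\langle u_k\rangle,\langle M_{n_k}\rangle$ is again a witness for $\mathcal{M}$. ∎

**Example 3** Wright's (1989) theorem says that if $\mathcal{M}$ and $\mathcal{N}$ have finite elasticity, so does $\{\,M\cup N\mid M\in\mathcal{M},\ N\in\mathcal{N}\,\}$.

Suppose $\langle s_n\rangle,\langle M_n\cup N_n\rangle$ is a witness. Start with $I=\mathsf{N}$ and repeat the following step. Take $n\in I$. If $s_n\in M_m$ for infinitely many $m\in I$, replace $I$ by the set of those $m$ and append $(s_n,M_n)$ to a first list. Otherwise $s_n\in N_m$ for infinitely many $m\in I$; replace $I$ by the set of those $m$ and append $(s_n,N_n)$ to a second list. In either list, each element is omitted by its own set and belongs to all later sets. One of the lists is infinite, so it is a witness for $\mathcal{M}$ or for $\mathcal{N}$, a contradiction. ∎

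**Example 4** The induction also has a finite version.³ Let $e(\mathcal{M})$ be the supremum of the numbers $\ell$ for which there are $M_0,\ldots,M_\ell\in\mathcal{M}$ and $u_0,\ldots,u_{\ell-1}$ with $u_i\notin M_i$ and $u_i\in M_j$ whenever $i<j\le\ell$. If $e(\mathcal{M})\le d$ and $|R(s)|\le b$ for all $s$, where $b$ and $d$ are positive integers, then the class $\mathcal{L}$ of Theorem 1 satisfies

$$e(\mathcal{L})\le b+b^2+\cdots+b^d.$$

Put $t_j=1+b+\cdots+b^j$, and suppose that $e(\mathcal{L})\ge t_d$, as shown by elements $s_n$ ($n<t_d$) and sets $R^{-1}[M_n]$ ($n\le t_d$). Run the induction with indices restricted to $I_0=\{0,\ldots,t_d\}$. Take $n_k=\min I_k$, and take $u_k\in R(s_{n_k})$ lying in $M_m$ for as many $m\in I_k$ as possible. This can be done whenever $|I_k|\ge2$, and it gives $|I_{k+1}|\ge(|I_k|-1)/b$. Since $t_{j+1}=1+bt_j$, it follows that $|I_k|>t_{d-k}$ for all $k\le d$. In particular $|I_d|\ge2$, so $I_{d+1}$ contains an index $n_{d+1}$. Then $u_0,\ldots,u_d$ and $M_{n_0},\ldots,M_{n_{d+1}}$ show that $e(\mathcal{M})\ge d+1$, a contradiction. ∎

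See Kanazawa (1994) for applications of Theorem 1 to non-erasing homomorphisms, shuffles and context-free grammars.

&nbsp;

¹ We use the definition as corrected by Motoki, Shinohara and Wright (1991).

² There is also a route through chain conditions. Finite elasticity of $\mathcal{M}$ amounts to the descending chain condition on finite intersections of the sets $\{\,M\in\mathcal{M}\mid u\in M\,\}$. Theorem 1 can therefore be deduced from the known fact that this condition survives closing under finite unions. Martin-Pizarro and Ziegler (2023, Lemma 2.2 and Fact 2.5) derive that fact from an ultrafilter criterion.

³ For relations with boundedly many values, Akama (2011) bounds a closely related quantity by a Ramsey number. The counting used here is the familiar one from proofs of the finite Ramsey theorem.
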